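# Asymptotically Exact Accuracy Thresholds for Collision-Free Coordinated Navigation on Self-Intersecting Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guiding-vector-field coordination asks a fleet to converge to a path, advance at a prescribed pace, and hold constant parametric displacements. This paper determines how much of that accuracy must be given up when the vehicles must also stay a distance $R$ apart in steady state. We consider closed paths of length $L$, traveled at a constant nominal speed. Their self-crossings are transversal with constant $\kappa$ ($\kappa=\sqrt2$ for right angles) and at least $\ell>100\kappa R$ apart along the path. For a path error $e<R/2$ and a relative pace error $\varepsilon$, let $\mu=2\ell\varepsilon/(\kappa(R-2e))$. We prove that the worst-case number of vehicles a path can carry jumps at $\mu=1$, from a bound independent of $L$ to order $L$. If all pairwise displacement errors must also stay within a fixed constant $\delta\ge2\kappa R$, the jump moves to $\mu=2$. Both thresholds are located to within $100\kappa R/\ell$. The impossibility results hold for every controller and vehicle model. Above the thresholds, the distributed guiding-vector-field (DGVF) controller attains order $L$, given references computed offline, a connected undirected network, and vanishing velocity tracking errors.

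**Index Terms**—Coordinated navigation, collision avoidance, self-intersecting paths, fundamental limits, guiding vector fields

## I. Introduction

Fleets of unmanned aerial vehicles (UAVs) and unmanned surface vehicles (USVs) often patrol closed routes, and routes that cover a region often cross themselves. The number of vehicles that a route can safely carry determines how frequently each of its points is visited. One would like this number to grow in proportion to the length of the route.

Guiding vector fields (GVFs) are well suited to such routes. A virtual coordinate was used in [1] to remove the singular points that obstruct the following of self-intersecting paths, and consensus on this coordinate was added in [2]. Hu *et al.* [3] developed a DGVF controller for UAV-USV fleets with three objectives: path convergence, maneuvering at a prescribed pace, and constant parametric displacements. For safety, they choose the displacements so that the final formation is separated, and they filter the commands with barrier functions [4]. They leave the analysis with collision avoidance open [3, Remark 9 and Sec. IV-B].

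Safety has been addressed in several related settings. Separation of the virtual coordinates on a sufficiently long path was proved in [5], but this does not separate vehicles that meet at a crossing. More recent works treat closed paths with a single intersection [6], safe fields for curvature-constrained robots [7], and collision-free references for a whole formation [8].

The timing of vehicles on fixed paths has also been studied since the coordination diagrams of [9]. Optimization methods compute schedules for given instances [10]–[13], and the complexity of the problem was examined in [14]. Alternating passage through the crossings of a regular grid was designed in [15]. For packet networks, near-optimal schedules were obtained in [16] from random delays and the Lovász local lemma, but there the packets may wait in queues.

These works do not determine how accurately the three objectives of [3] can be met by a large collision-free fleet on a path with many crossings. We answer this question in the worst case over paths with transversal, well-spaced crossings (Assumptions 1–3). The path tolerance $e$ and the pace tolerance $\varepsilon$ enter the thresholds only through

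$$\mu:=\frac{2\ell\varepsilon}{\kappa(R-2e)}.\tag{1}$$

Outside windows of half-width $100\kappa R/\ell$ around $\mu=1$ and $\mu=2$, the worst-case fleet size behaves as follows when $L\to\infty$.

| Pairwise displacement errors | $\mu<1$ | $1<\mu<2$ | $\mu>2$ |
|---|---|---|---|
| unrestricted | bounded | order $L$ | order $L$ |
| at most a fixed $\delta\ge2\kappa R$ | bounded | bounded | order $L$ |

The contributions are the following.

1. We construct arbitrarily long planar paths on which, below the thresholds, no controller can keep more than a fixed number of vehicles separated. This includes the exact objectives of [3], for which $\mu=0$.
2. We construct collision-free timetables for order $L$ vehicles on every admissible path above the same thresholds. Hence neither constant can be improved.
3. We show that the DGVF controller executes these timetables while still exchanging one scalar between neighbors.

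Section II sets up the problem, and Section III contains the constructions and the main theorem. Section IV gives a numerical illustration, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $|x|_L$ is the distance from $x\in\mathbb R$ to $L\mathbb Z$. Time is scaled so that the nominal speed is one.

## II. Preliminaries

### A. Self-Intersecting Paths

Fix a safe distance $R>0$, a spacing $\ell>0$, and a constant $\kappa\ge\sqrt2$. A path is an $L$-periodic $C^2$ map $f$ from $\mathbb R$ to $\mathbb R^2$ or $\mathbb R^3$ with $\|f'\|=1$. It has $m\ge1$ double points, called *crossings*, and no other self-intersections.

The parameters $s_j$, $j\in\mathbb Z$, at which $f$ meets a crossing are called *passages*. They are listed in increasing order, so $s_{j+2m}=s_j+L$. Let $\pi(j)$ be the index, modulo $2m$, of the other passage through the same crossing. *Arc* $j$ is the interval $[s_j,s_{j+1}]$, and $\lambda_j$ is its length.

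**Assumption 1.** $\lambda_j\ge\ell$ for all $j$.

**Assumption 2.** If $r:=\|f(s)-f(s')\|<2R$, then either $|s-s'|_L\le\kappa r$, or

$$|s-s_j|_L+|s'-s_{\pi(j)}|_L\le\kappa r\quad\text{for some }j.\tag{2}$$

Assumption 2 says that distinct strands come close only at transversal crossings. Two straight strands meeting at an angle $\psi$ satisfy (2) with $\kappa=1/\min\{\cos(\psi/2),\sin(\psi/2)\}$. A path satisfying Assumptions 1 and 2 is called *admissible*.

### B. Collision-Free Coordinated Navigation

**Definition 1.** Vehicles $v=1,\dots,N$ with positions $q_v(t)$ *navigate $f$ with tolerances* $(e,\varepsilon,\delta)$ if there are real $C^1$ functions $\theta_v(t)$ and constants $\Delta_{u,v}$ such that, for all $v$ and all $u\ne v$, as $t\to\infty$:

1. **(Path convergence)** $\limsup\|q_v-f(\theta_v)\|\le e$.
2. **(Path maneuvering)** $\limsup|\dot\theta_v-1|\le\varepsilon$.
3. **(Coordination)** $\limsup|\theta_u-\theta_v-\Delta_{u,v}|\le\delta$.
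4. **(Separation)** $\liminf\|q_u-q_v\|\ge R$.

The *capacity* $\mathcal C(f;e,\varepsilon,\delta)$ is the largest $N$ for which such motions exist. The value $\delta=\infty$ means that Objective 3 is dropped.

**Remark 1.** For $e=\varepsilon=\delta=0$, Objectives 1–3 are those of [3, Definition 2] for a connected fleet on a common path parameterized by arc length, with the orientation reversed. Definition 1 restricts neither the dynamics nor the information available to the vehicles. The vehicles may move in $\mathbb R^3$ even if $f$ is planar. Objectives 1 and 4 give $\liminf|\theta_u-\theta_v|_L\ge R-2e$, so $\mathcal C\le L/(R-2e)$ when $e<R/2$. Linear growth in $L$ is therefore the best possible.

### C. The DGVF Controller

Given periodic $C^2$ references $f_v$, let $\Phi_v:=q_v-f_v(\omega_v)$, where $\omega_v$ is the virtual coordinate. The upper-level closed loop of [2], [3], with the displacements absorbed into the references, is

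$$\begin{aligned}\dot q_v&=f_v'(\omega_v)-k\Phi_v+b_v(t),\\ \dot\omega_v&=1+k\Phi_v^{\mathsf T}f_v'(\omega_v)-c\sum_{u\in\mathcal N_v}(\omega_v-\omega_u).\end{aligned}\tag{3}$$

Here $k,c>0$, and $\mathcal N_v$ is the neighbor set of $v$ in a connected undirected graph with Laplacian $\mathcal L$. The term $b_v$ is the velocity tracking error of the lower-level regulator. We assume that it is continuous and tends to zero.

### D. Problem Formulation

**Problem 1.** Find the tolerances for which some arbitrarily long admissible paths have bounded capacity.

**Problem 2.** Find the tolerances for which (3) can guide order $L$ vehicles on every admissible path.

We solve both problems up to a margin $\eta$ in $\mu$. The next assumption is in force throughout Section III.

**Assumption 3.** $0\le e<R/2$, $\ 0<\eta<1$, and $\ell\ge100\kappa R/\eta$.

Define

$$\rho:=\kappa R,\qquad w:=\kappa(R-2e),\qquad \sigma:=\eta w/10,\qquad w_\pm:=w\pm\sigma.$$

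Then

$$2\ell\varepsilon=\mu w,\qquad w\le\rho\le\eta\ell/100,\qquad w_+\le1.1w.\tag{4}$$

## III. Main Technical Result

The two thresholds have a simple origin. At the least favorable crossing, two vehicles must pass at least $w$ apart in time. Over a distance $\ell$ they can change their relative timing by about $\mu w$.

Now let two strands cross repeatedly, one with arcs of length $\ell$ and the other with arcs of length $\ell+\nu$. If $\nu<(2-\mu)w$, two vehicles on these strands cannot exchange their passing order. This can force their displacement up by $\nu$ per crossing, which explains the threshold $2$. Each crossing also accounts for a second arc of the path, on which the pair can recover $\mu w$. The net forced growth is nearly $(2-2\mu)w$, which explains the threshold $1$.

Section III-A makes this obstruction rigorous. Section III-B shows that no admissible path produces a worse one.

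### A. Long Paths of Bounded Capacity

Set

$$\gamma:=\frac{\sigma}{4\ell},\qquad G_j:=\frac{100\ell}{\eta}(1+\gamma)^{j-1},\quad j\ge1.$$

**Lemma 1.** *For every $J\ge1$ and $\nu\in(0,w]$, there is an admissible planar path with $G_J\le L\le5G_J/\gamma$ whose crossings form $J$ blocks. Block $j$ has crossings $i=0,\dots,n_j$, where*

$$(1-0.13\eta)G_j\le n_j\ell\le G_j.\tag{5}$$

*The two passages through crossing $i$ of block $j$ are*

$$X_{j,i}=X_{j,0}+i\ell,\qquad Y_{j,i}=X_{j,0}+G_j+i(\ell+\nu),\tag{6}$$

*with $X_{1,0}=0$ and $X_{j+1,0}=Y_{j,n_j}+\ell$ for $j<J$. Moreover,*

$$\|f(X_{j,i}-x)-f(Y_{j,i}+x)\|=2|x|/\kappa\quad\text{for }|x|\le w.\tag{7}$$

*Proof.* Put $a:=\eta\ell/(25\kappa)$, so that $a\ge4R$ and $3a\le0.09\eta\ell$. Let $n_j$ be the largest even integer with $n_j(\ell+3a)+2\ell\le G_j$. Then $(n_j+4)(\ell+3a)>G_j$. Together with $4\ell\le0.04\eta G_j$, this gives (5).

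*Step 1: Pieces.* Choose $\varphi\in[\pi/4,\pi/2)$ with $\cos\varphi=1/\kappa$. Place the crossings on the horizontal axis, $3a$ apart. Through each one draw an ascending and a descending *diagonal*, of slope $\pm\tan\varphi$ and half-length $\kappa a$. Each diagonal extends a horizontal distance $a$ to either side and is traveled from left to right.

A *bracket* joins the right end of one diagonal to the left end of another, on the same side of the axis. It runs vertically away from the axis, then horizontally, then vertically back. A *forward* bracket leads to the next crossing, and a *backward* bracket leads to an earlier one. Round each corner by a convex $C^2$ arc within distance $a/8$ of the vertex. This shortens each arc of the path by less than $a$.

The length of an arc is set by the height of its bracket. A forward arc of any length in $[\ell,\ell+w]$ is obtained with vertical legs of length between $a$ and $\ell/2$. A backward arc that returns over a horizontal distance $3na$ can be given any length of at least $3na+2\ell$. Its legs then have length at least $0.9\ell>\ell/2+a$.

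*Step 2: Assembly.* Block $j$ uses $n_j+1$ consecutive crossings. Start on the ascending diagonal of its first crossing and follow $n_j$ forward arcs of length $\ell$, alternately above and below the axis. Since $n_j$ is even, this ends on an ascending diagonal.

Return above the axis to the descending diagonal of the first crossing, by a backward arc of length $G_j-n_j\ell\ge3n_ja+2\ell$. Then follow the other $n_j$ forward arcs, each of length $\ell+\nu$. A forward arc of length $\ell$ below the axis leads to the next block.

After block $J$, close the path by a backward arc below the axis, of length $3a(m-1)+2\ell\le\sum_jG_j$. Every diagonal is used once, and (6) and Assumption 1 hold. Each block with its outgoing link has length at most $3G_j$. Hence $G_J\le L\le4\sum_jG_j\le5G_J/\gamma$.

*Step 3: Assumption 2.* Before rounding, any two disjoint segments are at least $a$ apart. Indeed, a diagonal is at distance at least $2a\sin\varphi>a$ from the legs attached to the other diagonal of its crossing. Every other disjoint pair is separated by at least $a$ in one coordinate. Here we use that the upper backward brackets span disjoint intervals, and that each backward bracket clears the forward ones it encloses by at least $a$.

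Consider two points of the rounded path at distance $r<2R\le a/2$. By the previous paragraph, they lie either on a subarc with at most one corner, or on the straight parts of the two diagonals of one crossing. In the first case the tangent turns by at most a right angle, so the subarc has length at most $\sqrt2r\le\kappa r$. In the second case, let $x,y$ be their signed offsets from the crossing. Then

$$r^2=(x-y)^2\cos^2\varphi+(x+y)^2\sin^2\varphi\ge(|x|+|y|)^2/\kappa^2.$$

This proves Assumption 2. The same identity with $y=-x$ gives (7). ∎

Suppose that $N$ vehicles navigate a path of Lemma 1 with tolerances $(e,\varepsilon,\delta)$. Let $\bar\varepsilon>\varepsilon$ satisfy

$$\nu+2\ell\bar\varepsilon\le2w-8\sigma.\tag{8}$$

In particular, $\bar\varepsilon\le\eta/100$. Put $r_0:=w_-/\kappa<R-2e$. For every sufficiently large $t_0$, all $t\ge t_0$, and all $u\neq v$,

$$|\dot\theta_v-1|\le\bar\varepsilon,\qquad |\theta_u-\theta_v|_L\ge\|f(\theta_u)-f(\theta_v)\|\ge r_0.\tag{9}$$

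Relabel the vehicles and shift each $\theta_v$ by a multiple of $L$, so that $0\ge\theta_1(t_0)>\dots>\theta_N(t_0)>-L$. By (9) and continuity,

$$(v-u)r_0\le\theta_u(t)-\theta_v(t)<L\qquad(u<v,\ t\ge t_0).\tag{10}$$

For a pair $u<v$, the sum $U:=\theta_u+\theta_v$ increases from a nonpositive value to infinity. As in a coordination diagram [9], regard the displacement $D:=\theta_u-\theta_v$ as a function of $U$. By (9), $|dD/dU|\le\bar\varepsilon$. Define

$$U_{j,i}:=X_{j,i}+Y_{j,i},\qquad Z_{j,i}:=D(U_{j,i})-G_j-i\nu.$$

The sign of $Z_{j,i}$ records which of the two vehicles passes that crossing first.

**Lemma 2.** *For each pair $u<v$ and each block $j$, the numbers $Z_{j,0},\dots,Z_{j,n_j}$ are all positive or all negative.*

*Proof.* When $U=U_{j,i}$, we have $\theta_u=Y_{j,i}+Z_{j,i}/2$ and $\theta_v=X_{j,i}-Z_{j,i}/2$. Thus (7) and (9) give $|Z_{j,i}|\ge w_-$. By (6) and (8),

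$$|Z_{j,i+1}-Z_{j,i}|\le\nu+\bar\varepsilon(2\ell+\nu)\le2w-8\sigma+\sigma/10<2w_-.$$

Consecutive terms therefore have the same sign. ∎

**Lemma 3.** *If $\mu\le1-\eta$, then for every $J$ the path of Lemma 1 with $\nu=w$ satisfies*

$$\mathcal C(f;e,\varepsilon,\infty)\le3\cdot10^4\,\kappa\,\ell^2/(\eta w)^2.$$

*Proof.* Choose $2\ell\bar\varepsilon=w-9\sigma$. Then $\bar\varepsilon>\varepsilon$ and (8) holds. We first show that, for every pair and every $j<J$,

$$D(U_{j,0})\ge G_j\ \Longrightarrow\ D(U_{j+1,0})\ge G_{j+1}.\tag{11}$$

Under the hypothesis of (11), Lemma 2 and (5) give

$$D(U_{j,n_j})\ge G_j+n_jw\ge G_j+(w-1.3\sigma)G_j/\ell.$$

By (4)–(6),

$$U_{j+1,0}-U_{j,n_j}=2\ell+G_j+G_{j+1}+n_jw\le2(1+0.02\eta)G_j.$$

Over this interval, $D$ decreases by at most

$$(w-9\sigma)(1+0.02\eta)G_j/\ell\le(w-8.8\sigma)G_j/\ell.$$

Hence $D(U_{j+1,0})\ge G_j+7.5\sigma G_j/\ell\ge G_{j+1}$, which proves (11).

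Let $K:=\lceil G_1/r_0\rceil$. By (10), each pair $(v,v+K)$ has $D(U_{1,0})\ge G_1$, and so $D(U_{J,0})\ge G_J$. Thus vehicle $v$ reaches $Y_{J,0}=X_{J,0}+G_J$ no later than vehicle $v+K$ reaches $X_{J,0}$.

Let $t_v$ be the time at which $\theta_v=X_{J,0}$. The preceding statement, (9), and (10) give

$$t_{v+K}-t_v\ge\frac{G_J}{1+\bar\varepsilon},\qquad t_N-t_1\le\frac{L}{1-\bar\varepsilon}.$$

It follows that $\lfloor(N-1)/K\rfloor\le1.03L/G_J$, so $N\le6K/\gamma$. Finally, $K\le112\kappa\ell/(\eta w)$ and $1/\gamma=40\ell/(\eta w)$. ∎

**Lemma 4.** *If $\mu\le2-\eta$ and $\delta<\infty$, then the capacities $\mathcal C(f;e,\varepsilon,\delta)$ of the paths of Lemma 1 with $\nu=\sigma$ are bounded independently of $J$.*

*Proof.* Choose $2\ell\bar\varepsilon=2w-9\sigma$. Again $\bar\varepsilon>\varepsilon$ and (8) holds. By Objective 3, we may take $t_0$ so large that every displacement stays within $\delta':=2\delta+\sigma$ of its value $D_0$ at $t_0$.

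Let $j_0$ be the least index with $\gamma G_{j_0}\ge\delta'$. It does not depend on $J$. Suppose that $j_0\le j\le J$ and $D_0\ge G_j+\delta'$. Then $Z_{j,0}\ge0$, so Lemma 2 and (5) give

$$D_0\ge G_j+n_j\sigma-\delta'\ge G_j+3\gamma G_j-\delta'\ge G_{j+1}+\delta'.$$

Put $K:=\lceil(G_{j_0}+\delta')/r_0\rceil$. By (10) and induction on $j$, each pair $(v,v+K)$ has $D_0\ge G_J$. Hence $\lfloor(N-1)/K\rfloor\le L/G_J$ and $N\le6K/\gamma$. ∎

### B. Linear Capacity on Every Admissible Path

Let $f$ now be any admissible path. Capacity is monotone in $\varepsilon$, so we may assume $\mu\le3$. Then $\varepsilon\le0.015\eta$ and, by (4),

$$\beta:=\frac{\varepsilon}{1+\varepsilon}(\ell-4\rho)\ge(1-0.06\eta)\frac{\mu w}{2}.\tag{12}$$

A *timetable* gives the time $T_{v,j}$ at which vehicle $v$ reaches $s_j$, with $T_{v,j+2m}=T_{v,j}+L$. Write $T_{N+1,j}:=T_{1,j}+L$ and $z_{v,j}:=T_{v,j+1}-T_{v,j}-\lambda_j$. We require, for all $v$ and $j$:

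- **(T1)** $|z_{v,j}|\le\frac{\varepsilon}{1+\varepsilon}(\lambda_j-4\rho)$.
- **(T2)** $T_{v+1,j}-T_{v,j}\ge5\rho$.
- **(T3)** $|T_{v,j}-T_{u,\pi(j)}|_L\ge w_+$ for all $u\ne v$.

Condition (T1) holds if $|z_{v,j}|\le\beta$. It also holds if $|z_{v,j}|\le2\beta$ and $\lambda_j\ge2\ell-4\rho$.

**Lemma 5.** *Given a timetable, there are $L$-periodic $C^2$ references $f_v$ such that every solution of (3) navigates $f$ with tolerances $(e,\varepsilon,\infty)$. If there are constants $c_v$ with $|T_{v,j}-s_j-c_v|\le\delta/2$ for all $v,j$, the tolerances are $(e,\varepsilon,\delta)$.*

*Proof.* *Step 1: Timing.* On arc $j$, choose a smooth nondecreasing function $\zeta_j$ with $\zeta_j'\le1/(\lambda_j-4\rho)$ that equals $0$ within $w_+$ of $s_j$ and $1$ within $w_+$ of $s_{j+1}$. On this arc put

$$T_v(s):=s+(1-\zeta_j(s))(T_{v,j}-s_j)+\zeta_j(s)(T_{v,j+1}-s_{j+1}).\tag{13}$$

By (T1), $|T_v'-1|\le\varepsilon/(1+\varepsilon)$. Hence the inverse $\vartheta_v:=T_v^{-1}$ satisfies $|\vartheta_v'-1|\le\varepsilon$. By (T2) and (13), $T_{v+1}(s)-T_v(s)\ge5\rho$ for all $s$. Therefore

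$$|\vartheta_u(t)-\vartheta_v(t)|_L\ge5\rho(1-\varepsilon)>4\rho\qquad(u\ne v).\tag{14}$$

Let $p_v:=f\circ\vartheta_v$, and suppose that $r:=\|p_u(t)-p_v(t)\|<2R$. By (14), alternative (2) applies. So $v$ and $u$ have offsets $x,y$ from some $s_j$ and $s_{\pi(j)}$, with $|x|+|y|\le\kappa r<2\rho$.

If $|x|+|y|<w_+$, then (13) gives $t\equiv T_{v,j}+x\equiv T_{u,\pi(j)}+y\pmod L$, contrary to (T3). Thus $r\ge w_+/\kappa>R-2e$.

Moreover, $p_v(t)$ is at distance less than $2R$ from at most one other point $p_u(t)$. Two such vehicles would both be within $2\rho$ of the same passage $s_{\pi(j)}$, contrary to (14).

*Step 2: Using the path tolerance.* Choose a smooth function $\chi$ with $0\le\chi\le e$, equal to $e$ on $[0,R]$ and to $0$ on $[2R,\infty)$. Define

$$f_v:=p_v+\sum_{u\ne v}\chi(\|p_v-p_u\|)\frac{p_v-p_u}{\|p_v-p_u\|}.$$

At most one term of the sum is nonzero, so $\|f_v-p_v\|\le e$. A pair at distance $r<2R$ moves to distance $r+2\chi(r)>R$. Every other pair remains at distance at least $2R-2e>R$. By periodicity,

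$$\min_{u\ne v}\ \min_{\omega\in\mathbb R}\|f_u(\omega)-f_v(\omega)\|>R.\tag{15}$$

*Step 3: Convergence.* We use the Lyapunov function of [2], [3],

$$V:=\frac k2\sum_v\|\Phi_v\|^2+\frac c2\,\boldsymbol\omega^{\mathsf T}\mathcal L\boldsymbol\omega,\qquad \boldsymbol\omega:=(\omega_1,\dots,\omega_N)^{\mathsf T}.$$

With $\xi_v:=\dot\omega_v-1$, system (3) gives $\dot\Phi_v=-k\Phi_v-f_v'\xi_v+b_v$ and $c(\mathcal L\boldsymbol\omega)_v=k\Phi_v^{\mathsf T}f_v'-\xi_v$. Hence

$$\dot V=\sum_v\big(-k^2\|\Phi_v\|^2-\xi_v^2+k\Phi_v^{\mathsf T}b_v\big)\le-\alpha V+\frac12\sum_v\|b_v\|^2\tag{16}$$

for some $\alpha>0$, because the $f_v'$ are bounded and the graph is connected. Thus $\Phi_v\to0$, $\omega_u-\omega_v\to0$, and $\dot\omega_v\to1$.

Objectives 1, 2, and 4 follow with $\theta_v:=\vartheta_v(\omega_v)$. Under the additional hypothesis, (13) gives $|\vartheta_v(\omega)-\omega+c_v|\le\delta/2$ for all $\omega$. This yields Objective 3 with $\Delta_{u,v}=c_v-c_u$. ∎

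Both timetables below are obtained by repairing a *draft*. A draft is an array $A_{v,j}$ with $A_{v,j+2m}=A_{v,j}+L$ and $A_{v+1,j}-A_{v,j}\ge7\rho$, where $A_{N+1,j}:=A_{1,j}+L$.

For $u\neq v$, the visits $(v,j)$ and $(u,\pi(j))$ are *in conflict* if $A_{v,j}-A_{u,\pi(j)}\equiv d\pmod L$ with $|d|<w_+$. Each visit is in at most one conflict. For every conflict, delay the later visit and advance the earlier one, each by $(w_+-|d|)/2$. In a tie, the vehicle with the larger index counts as later. The result is

$$T_{v,j}=A_{v,j}+y_{v,j},\qquad|y_{v,j}|\le w_+/2.\tag{17}$$

The repaired array satisfies (T2), since $7\rho-w_+\ge5\rho$. It also satisfies (T3):

- Two visits in conflict with each other end exactly $w_+$ apart.
- Two visits that are in no conflict keep their separation of at least $w_+$.
- If one of the two is in conflict with a third visit, they end at least $7\rho-2w_+\ge w_+$ apart.

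It remains to choose the draft so that (T1) holds.

**Lemma 6.** *If $\mu=2+\eta$, there is a timetable for $N=\lfloor L/(7\rho)\rfloor$ vehicles with $|T_{v,j}-s_j-vL/N|\le\rho$.*

*Proof.* Repair the draft $A_{v,j}=s_j+vL/N$. By (17), $|z_{v,j}|\le w_+$. By (12), $\beta\ge(1+0.4\eta)w\ge w_+$. ∎

Near $\mu=1$ only half of this timing budget is available, so a short arc cannot absorb two full repairs of opposite signs. We avoid these in two ways. Nearly equal arcs joining the same crossings are given equal durations. On the other arcs we use slowly varying random delays, adapting the random-delay idea of [16].

We need the Lovász local lemma [17]. It states that if each of finitely many events has probability at most $p$, each is mutually independent of all the others except at most $\Lambda\ge1$, and $4p\Lambda\le1$, then with positive probability none occurs.

**Lemma 7.** *If $\mu=1+\eta$ and $N=\lfloor10^{-6}\eta L/\rho\rfloor\ge1$, there is a timetable for $N$ vehicles.*

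*Proof.* Put $H:=L/N\ge10^6\rho/\eta$ and $B:=\lceil H/(4\sigma)\rceil\le H/(3\sigma)$. By (12),

$$\beta\ge w_+/2+3\sigma.\tag{18}$$

*Step 1: A common schedule.* Call arc $j$ *locked* if

$$\pi(j+1)\equiv\pi(j)+1\pmod{2m}\quad\text{and}\quad|\lambda_j-\lambda_{\pi(j)}|\le w_+,$$

and *free* otherwise. Since $\pi$ is an involution, locked arcs come in pairs $\{j,\pi(j)\}$ with the same initial crossing and the same final crossing. Consequently, the two arcs leaving a crossing are both locked or both free. The same is true of the two arcs entering it.

Define $\tau_0:=s_0$ and

$$\tau_{j+1}-\tau_j:=\begin{cases}(\lambda_j+\lambda_{\pi(j)})/2,&\text{arc }j\text{ locked},\\ \lambda_j,&\text{arc }j\text{ free}.\end{cases}$$

The pairing gives $\tau_{j+2m}=\tau_j+L$.

*Step 2: Random delays.* We choose $2m$-periodic sequences $g_v(j)\in[0,H/4]$, independently for different vehicles. If one lap has fewer than $2B$ free arcs, let $g_v$ be a constant drawn uniformly from $[0,H/4]$.

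Otherwise, divide the cycle of arcs into at least two consecutive stretches, each containing between $B$ and $2B$ free arcs. Draw independent uniform values in $[0,H/4]$ at the boundaries of the stretches. Within a stretch, interpolate by equal increments on the free arcs and zero increments on the locked arcs.

In both cases, $g_v$ changes by at most $\sigma$ across a free arc and is constant across a locked arc. Each $g_v(j)$ is a convex combination of at most two independent uniform variables. One has weight at least $1/2$, so the density of $g_v(j)$ is at most $8/H$. Define

$$A_{v,j}:=\tau_j+vH+g_v(j).$$

Consecutive vehicles are at least $3H/4\ge7\rho$ apart, so this is a draft.

*Step 3: No free arc has two different conflict partners.* A conflict between $(v,j)$ and $(u,\pi(j))$ requires

$$|\tau_j-\tau_{\pi(j)}+(v-u)H|_L<H/2.$$

For a given visit $(v,j)$, at most one $u$ satisfies this deterministic condition. Call it the *candidate* of the visit. The relation is symmetric: $v$ is then the candidate of $(u,\pi(j))$.

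Let arc $j$ be free, and suppose that $(v,j)$ and $(v,j+1)$ have candidates $u$ and $u'$, with $u,u',v$ distinct. Let $E_{v,j}$ be the event that both visits are in conflict. Conditional on $g_v$, it confines each of the independent variables $g_u(\pi(j))$ and $g_{u'}(\pi(j+1))$ to an interval of length $2w_+$. Hence

$$\Pr(E_{v,j})\le p:=(16w_+/H)^2.$$

To count dependencies, call a triple (vehicle, free arc, end of that arc) a *slot*, with arcs taken modulo $2m$. By Step 1, arcs $\pi(j)$ and $\pi(j+1)-1$ are free. Thus $E_{v,j}$ is determined by the delays at four slots:

- both ends of arc $j$, for vehicle $v$;
- the start of arc $\pi(j)$, for vehicle $u$;
- the end of arc $\pi(j+1)-1$, for vehicle $u'$.

Because candidates are unique and symmetric, each slot is used by at most two events. Each slot depends on at most two uniform variables, and each variable affects at most $8B$ slots. So an event involves at most $8$ variables, and each variable is involved in at most $16B$ events. We may take $\Lambda=128B$.

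Since $w_+^2/\sigma\le12.1\rho/\eta$,

$$4p\Lambda\le\frac{4\cdot256\cdot128}{3}\,\frac{w_+^2}{\sigma H}<0.53.$$

By the local lemma, we can fix delays for which no $E_{v,j}$ occurs. Repair the resulting draft as in (17).

*Step 4: Verification of (T1).* Fix $v$ and $j$.

Suppose that arc $j$ is locked. All draft durations on arcs $j$ and $\pi(j)$ are equal. So the signed gap between $v$ and any $u$ is the same at both crossings, and $y_{v,j+1}=y_{v,j}$. Therefore $|z_{v,j}|=|\lambda_j-\lambda_{\pi(j)}|/2\le w_+/2\le\beta$.

Suppose that arc $j$ is free. Then

$$|z_{v,j}|\le\sigma+|y_{v,j+1}-y_{v,j}|.\tag{19}$$

By (17) and (18), this is at most $\beta$ unless the two repairs are nonzero and of opposite signs. In that case, Step 3 shows that both conflicts are with the same vehicle $u$. Choose integers $i\equiv\pi(j)$ and $i'\equiv\pi(j+1)$ modulo $2m$ such that

$$d:=A_{v,j}-A_{u,i},\qquad d':=A_{v,j+1}-A_{u,i'}$$

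lie in $(-w_+,w_+)$. Every draft duration is at least $\ell-\sigma>2w_+$, so $i'>i$.

If $i'=i+1$, then $\pi(j+1)\equiv\pi(j)+1$. Since arc $j$ is free, $|\lambda_j-\lambda_i|>w_+$, and arc $i$ is free as well. Hence $|d-d'|>w_+-2\sigma$, and

$$|y_{v,j+1}-y_{v,j}|=w_+-\frac{|d|+|d'|}{2}<\frac{w_+}{2}+\sigma.$$

By (18) and (19), $|z_{v,j}|\le\beta$.

If $i'\ge i+2$, then $u$ covers at least two arcs while $v$ covers one. Thus $\lambda_j+\sigma>2(\ell-\sigma)-2w_+$, which gives $\lambda_j\ge2\ell-4\rho$. Also $|z_{v,j}|\le w_++\sigma\le2\beta$. So (T1) holds in every case. ∎

**Theorem 1.** *Let $\kappa\ge\sqrt2$, let Assumption 3 hold, and let $\mu$ be given by (1).*

1. *If $\mu\le1-\eta$, there are arbitrarily long admissible planar paths with*
$$\mathcal C(f;e,\varepsilon,\infty)\le\frac{3\cdot10^4\,\ell^2}{\kappa\,\eta^2(R-2e)^2}.$$
2. *If $\mu\ge1+\eta$, every admissible path has*
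$$\mathcal C(f;e,\varepsilon,\infty)\ge\Big\lfloor\frac{\eta L}{10^6\kappa R}\Big\rfloor.$$
3. *If $\mu\le2-\eta$ and $\delta<\infty$, there are arbitrarily long admissible planar paths on which $\mathcal C(f;e,\varepsilon,\delta)$ is bounded independently of $L$.*
4. *If $\mu\ge2+\eta$ and $\delta\ge2\kappa R$, every admissible path has*
$$\mathcal C(f;e,\varepsilon,\delta)\ge\Big\lfloor\frac{L}{7\kappa R}\Big\rfloor.$$

*With suitable references, the fleet sizes in statements 2 and 4 are attained by (3) from every initial state. This holds for all $k,c>0$, every connected undirected graph, and all continuous tracking errors that tend to zero.*

*Proof.* Statements 1 and 3 follow from Lemmas 3 and 4 by letting $J\to\infty$. For statements 2 and 4, reduce $\varepsilon$ until $\mu=1+\eta$ or $\mu=2+\eta$, respectively. Then apply Lemma 5 to the timetable of Lemma 7 or Lemma 6. ∎

**Remark 2.** Statement 1 with $e=\varepsilon=0$ limits every collision-free extension of [3, Theorem 1]. On the paths of Lemma 3, no choice of displacements and no safety filter can preserve exact path convergence and exact constant speed for more than a fixed number of vehicles. For the fleet size to grow with the length on all admissible paths, the condition

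$$2e+2\ell\varepsilon/\kappa>R$$

is necessary and sufficient, up to the margin $\eta$ in $\mu$. Keeping all pairwise displacement errors bounded as well doubles the required pace tolerance.

**Remark 3.** The positive statements concern the guidance level. The references are computed offline for the whole fleet, and no acceleration limit is imposed. From an arbitrary initial state, separation is guaranteed only after a finite transient. By (15) and (16), it holds for all $t\ge0$ if $V(0)$ and $\sup_{v,t}\|b_v(t)\|$ are small enough.

## IV. Numerical Illustration

Assumption 3 serves to make the upper and lower thresholds meet. The explicit timetable of Lemma 6 applies more widely. Its construction and Lemma 5 use only $0<w<w_+\le1.1\rho$, $\varepsilon<1/5$, and $\beta\ge w_+$.

Consider an admissible survey route with $\kappa=\sqrt2$, $R=2$ m, and $\ell=60$ m.

- With no path error, $w\approx2.83$ m. A pace tolerance of $6.5\%$ gives $\beta\approx2.97$ m, so $w_+=2.9$ m can be used.
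- With $e=0.5$ m, $w\approx1.41$ m. A pace tolerance of $3.2\%$ gives $\beta\approx1.51$ m, so $w_+=1.5$ m can be used.

In both cases the route carries at least one vehicle for every full $20$ m of its length, whatever the number and pattern of its crossings.

## V. Conclusion

For closed paths with transversal, well-spaced crossings, we have located the accuracy at which collision-free coordinated navigation becomes scalable. The worst-case capacity jumps from bounded to linear at $\mu=1$, or at $\mu=2$ when all pairwise displacement errors must stay within a fixed $\delta\ge2\kappa R$. Both locations are exact as $\kappa R/\ell\to0$. Below them no controller scales on all such paths, and above them the DGVF controller does.

The numerical constants have not been optimized, and the constant in statement 2 of Theorem 1 is far too small for design use. The behavior inside the two transition windows, the exact order of the bounded capacity, and the effect of acceleration limits remain open.
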